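# THE LIMITS OF COVARIANCE DEBIASING FOR THE SINGLE-SAMPLE STOCHASTIC MULTIGRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Tangential Pareto Dynamics (STPD) aims to debias the stochastic multigradient of $k$ objectives by subtracting the $k\times k$ covariance of the gradients from their Gram matrix. We determine how much a correction based on this covariance can achieve, for small bounded noise at regular Pareto stationary points. To leading order, subtraction leaves the worst-case bias along the Pareto front unchanged. For nonsingular covariance and dimension at least $2k-1$, we find the exact leading constant of the local minimax value of this bias, over all rules that choose convex weights from one sampled Jacobian and the exact covariance. The constant is positive, and it is attained by dividing by the covariance. For an idealized diffusion along the Pareto set of two quadratics, we then bound the optimal worst-case exponent of the crossing time from both sides. Finally, we give a problem on which STPD itself, with small steps and low temperature, needs exponentially many iterations to reach the middle of the Pareto set, because of a bias that its own correction creates.

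**Key words.** Stochastic Multi-Objective Optimization, Multigradient, Bias, Minimax Lower Bound, Sampling, Pareto Set

**MSC codes.** 90C29, 90C15, 62C20

## 1. Introduction.

A method that samples a Pareto set by diffusing along it needs a descent direction whose mean does not push along that set. Any remaining drift competes with the exploration noise, and that noise must be weak if the samples are to be accurate. A small bias can therefore decide which tradeoffs are ever seen.

The stochastic multigradient descent algorithm (SMGDA) [11] is biased, because its weights depend nonlinearly on the gradients that they multiply. Liu and Vicente [10] bound this bias to first order in the noise level, and Zhou et al. [13] show that it can prevent convergence. The usual remedies use additional samples, through larger batches [1, 6, 10], gradient tracking [3], or double sampling [2].

Jones, Congedo and Le Maître [7] propose a different remedy. Their algorithm, STPD, computes the weights from a single sampled Jacobian after subtracting an estimated $k\times k$ covariance from its Gram matrix. It then adds exploration noise. Their Theorem 5.2 asserts that every Pareto point is approached in finite time, and they expect the added noise to overcome whatever bias is left. We ask how much bias must be left and how long it takes to overcome. We know of no earlier lower bound that applies to all such corrections.

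Our first result is an exact answer for the bias. For two objectives with small gradient covariance $\sigma^2\Sigma$, the smallest worst-case bias along the front at a regular point is, to leading order,

$$\frac{\sigma^2\sqrt{\det\Sigma}}{2\,\|\nabla g_1-\nabla g_2\|}.$$

We prove the corresponding formula for every $k$, in dimension $d\ge 2k-1$. The lower bound holds for all measurable single-sample rules with convex weights, even when the covariance is known exactly. A simple quotient rule attains it. Subtraction has the same worst case as no correction at all.

Our second result converts bias into sampling time. For two quadratics and perfectly tangential noise of temperature $\beta$, the optimal worst-case time to cross the interior of the Pareto set has logarithm asymptotic to $\sigma^2\sqrt{\det\Sigma}/(2\beta)$, in the sense of Theorem 5.1. We also prove a nonasymptotic exponential lower bound for the complete STPD algorithm with small steps.

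Several of our tools come from statistics. Subtraction and division are the analogues of corrected least squares [4] and total least squares [5] in errors-in-variables regression. Comparing such estimators by small-noise expansions follows Kadane [8]. The lower bound uses the method of two mixtures [12].

Section 2 sets up the rules, and Section 3 computes the bias of three of them. Section 4 proves the minimax theorem. Section 5 treats sampling times and discusses the scope of the results. We conclude in Section 6.

## 2. Background on Weight Rules and Their Bias.

Let $N\in\mathbb R^{k\times d}$, with $d\ge k\ge2$, be the Jacobian of the objectives $g_1,\dots,g_k$ at a point. An oracle returns $J=N+W$. Fix a positive definite $k\times k$ matrix $\Sigma$.

**Definition 2.1 (Admissible Noise).** $\mathcal W_\sigma$ is the class of random matrices $W$ with

$$\mathbb E W=0,\qquad \mathbb E[WW^\top]=\sigma^2\Sigma,\qquad \|\Sigma^{-1/2}W\|_F\le2\sigma\sqrt k .$$

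The matrix $\sigma^2\Sigma$ is the covariance that STPD estimates [7, Eq. 5.1].

**Definition 2.2 (Rule).** A rule is a Borel map $a$ from $\mathbb R^{k\times d}$ to the simplex $\Delta^{k-1}$. It may depend on $\sigma$ and $\Sigma$ in any way. Its mean direction is $m=\mathbb E[J^\top a(J)]$. A *Gram rule* depends on $J$ only through $JJ^\top$.

Randomized rules are covered as well, since $m$ depends only on their mean weights given $J$. We will compare the rules

$$a\in\operatorname*{argmin}_{a\in\Delta^{k-1}}\;a^\top(JJ^\top-\sigma^2M)\,a \tag{2.1}$$

for a fixed symmetric matrix $M$, and the *quotient rule*

$$a\in\operatorname*{argmin}_{a\in\Delta^{k-1}}\;\frac{a^\top JJ^\top a}{a^\top\Sigma a}. \tag{2.2}$$

The choice $M=0$ is SMGDA. The choice $M=\Sigma$ is the *subtraction rule* of [7, Eq. 5.4] with exact covariance.

**Definition 2.3 (Regular Pareto Stationary Point).** $N$ is regular if it has rank $k-1$ and $N^\top\alpha=0$ for some $\alpha\in\Delta^{k-1}$ with positive entries.

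The vector $\alpha$ is then unique. The true multigradient is zero, so $m$ is the bias. Let $P$ be the orthogonal projection onto the row space of $N$, and let $Q=I-P$. A step along $m$ changes the objectives at rate $Nm=NPm\in\alpha^\perp$, which is a motion along the front. We therefore call $Pm$ the *tangential bias*. Lower bounds on $\|Pm\|$ also bound $\|m\|$.

We write

$$\sigma^2\Sigma_\perp=\mathbb E[WQW^\top],\qquad \Sigma_\parallel=\Sigma-\Sigma_\perp,\qquad z=\frac{\Sigma\alpha}{\alpha^\top\Sigma\alpha}.$$

With $\ell(N)$ the smallest positive singular value of $\Sigma^{-1/2}N$, define

$$b_*(N)=\frac{\sqrt{\alpha^\top\Sigma\alpha}}{2\,\ell(N)}. \tag{2.3}$$

For $k=2$ we have $N=ne^\top$ with $\|e\|=1$ and $\alpha=(-n_2,n_1)/(n_1-n_2)$. Then $\ell^2=n^\top\Sigma^{-1}n$ and $\alpha^\top\Sigma\alpha=\ell^2\det\Sigma/(n_1-n_2)^2$, so

$$b_*=\frac{\sqrt{\det\Sigma}}{2\|\nabla g_1-\nabla g_2\|}. \tag{2.4}$$

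All $O(\cdot)$ terms refer to $\sigma\to0$. They are uniform over $\mathcal W_\sigma$ and over compact sets of regular Jacobians. In the lower bounds they are also uniform over rules.

## 3. The Bias of Subtraction and Division.

### 3.1. Second Order Expansion.

We first compute the tangential bias of (2.1) and (2.2).

**Theorem 3.1.** *Let $N$ be regular and $W\in\mathcal W_\sigma$. Rule (2.1) satisfies*

$$Nm=\sigma^2(I-\mathbf 1\alpha^\top)(M-\Sigma_\perp)\alpha+O(\sigma^3), \tag{3.1}$$

*and the quotient rule satisfies*

$$Nm=-\sigma^2(I-z\alpha^\top)\Sigma_\perp\alpha+O(\sigma^3). \tag{3.2}$$

*Proof.* Let $v=J^\top a$. For either rule, comparing $a$ with $\alpha$ gives $v=O(\sigma)$, so $N^\top(a-\alpha)=O(\sigma)$. Since $N^\top$ is injective on $\mathbf 1^\perp$, we get $a=\alpha+O(\sigma)$. In particular $a$ is interior for small $\sigma$, and

$$Qv=QW^\top\alpha+O(\sigma^2).$$

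For (2.1), stationarity gives a scalar $\nu$ with

$$Nv=-Wv+\sigma^2Ma+\nu\mathbf 1 .$$

Multiplying by $\alpha^\top$ shows that $\nu=O(\sigma^2)$. Hence $Pv=O(\sigma^2)$ and $Wv=WQW^\top\alpha+O(\sigma^3)$. The matrix $I-\mathbf 1\alpha^\top$ fixes $Nv$ and annihilates $\mathbf 1$. Applying it and taking expectations gives (3.1).

The quotient in (2.2) is homogeneous of degree zero, so its Lagrange multiplier vanishes. Stationarity reads

$$Nv=-Wv+\nu\Sigma a,\qquad \nu=\frac{\|v\|^2}{a^\top\Sigma a}=O(\sigma^2).$$

Again $Pv=O(\sigma^2)$. The matrix $I-z\alpha^\top$ fixes $Nv$ and annihilates $\Sigma\alpha$, so

$$Nv=-(I-z\alpha^\top)WQW^\top\alpha+O(\sigma^3). \tag{3.3}$$

Taking expectations gives (3.2). ∎

The bias of SMGDA thus involves $-\Sigma_\perp$, and the bias after subtraction involves $+\Sigma_\parallel$. At this order, noise inside the span of the gradients is harmless until its covariance is subtracted.

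For spatially isotropic noise, $\Sigma_\parallel=(k-1)\Sigma/d$. Subtraction then multiplies the leading term by $-(k-1)/(d-k+1)$, which reverses it and, in high dimension, reduces it. The quotient rule removes this term entirely whenever $\Sigma_\perp$ is proportional to $\Sigma$.

### 3.2. Worst-Case Noise.

**Corollary 3.2.** *Let $N$ be regular.*

*(a) The values of $\sup_{W\in\mathcal W_\sigma}\|Pm\|$ for SMGDA and for the subtraction rule agree up to $O(\sigma^3)$.*

*(b) The quotient rule satisfies $\|Pm\|\le\sigma^2b_*(N)+O(\sigma^3)$ for every $W\in\mathcal W_\sigma$.*

*Proof.* Let $S=\Sigma^{-1/2}\Sigma_\perp\Sigma^{-1/2}$, so that $0\preceq S\preceq I$. Every such $S$ occurs. Indeed, take unit vectors $u=Pu$ and $u'=Qu'$, let $\xi$ be uniform on the $2k$ signed coordinate vectors of $\mathbb R^k$, and set

$$W=\sigma\sqrt k\,\Sigma^{1/2}\big(S^{1/2}\xi u'^\top+(I-S)^{1/2}\xi u^\top\big).$$

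Replacing $S$ by $I-S$ exchanges $\Sigma_\perp$ and $\Sigma_\parallel$. By (3.1), this proves (a).

With $w=\Sigma^{1/2}\alpha$, equation (3.2) becomes

$$\Sigma^{-1/2}Nm=-\sigma^2\Big(I-\frac{ww^\top}{\|w\|^2}\Big)\Big(S-\frac12I\Big)w+O(\sigma^3).$$

The leading term has norm at most $\sigma^2\|w\|/2$, while the left side has norm at least $\ell(N)\|Pm\|$. This proves (b). ∎

For $k=2$, put $\delta=(1,-1)^\top$ and $\chi=\delta^\top\Sigma\alpha$. The maximum of $|\delta^\top\Sigma_\perp\alpha|$ is $(\|\Sigma^{1/2}\delta\|\|w\|+|\chi|)/2$, and $\|\Sigma^{1/2}\delta\|^2\|w\|^2=\det\Sigma+\chi^2$. Multiplying (3.1) by $\delta^\top$ gives the first two rows of Table 1.

| Rule | Leading worst-case value of $2\Vert\nabla g_1-\nabla g_2\Vert\,\Vert Pm\Vert/\sigma^2$ |
|---|---|
| SMGDA | $\sqrt{\det\Sigma+\chi^2}+\lvert\chi\rvert$ |
| Subtraction | $\sqrt{\det\Sigma+\chi^2}+\lvert\chi\rvert$ |
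| Quotient | $\sqrt{\det\Sigma}$ |

Table 1: Tangential bias for two objectives. The gain from division can be arbitrarily large when $\Sigma$ is nearly singular.

## 4. The Smallest Bias of Any Rule.

We now show that no rule improves on the quotient rule. This remains true if the rule is told the true Gram matrix to within $O(\sigma)$.

**Theorem 4.1.** *Let $d\ge2k-1$ and let $N_0$ be regular. For every sufficiently large constant $R$,*

$$\inf_{\text{rules}}\ \sup_{\substack{N\text{ regular}\\ \|NN^\top-N_0N_0^\top\|\le R\sigma}}\ \sup_{W\in\mathcal W_\sigma}\ \|Pm\|=\sigma^2b_*(N_0)+O(\sigma^3).$$

The proof uses two pairs of instances. A perturbation that belongs to the true Jacobian in one pair is noise in the other. The two pairs produce exactly the same sampled Gram matrices and the same covariance, but the same weights give them different drifts.

**Lemma 4.2 (Four Instances).** *Let $d\ge 2k-1$ and let $N_0$ be regular. Let $u$ be a unit vector in its row space with $\|\Sigma^{-1/2}N_0u\|=\ell(N_0)$. Put $\tilde\sigma^2=(1-C_0\sigma)\sigma^2$ for a large enough constant $C_0$. For small $\sigma$ there are instances $(N_i,W_i)$ and signs $\kappa_i$, $i=1,\dots,4$, with the following properties.*

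*(a) $W_i\in\mathcal W_\sigma$, and $N_i=N_0+O(\sigma)$ is regular with the same row space as $N_0$.*

*(b) For every Gram rule there is $\bar a\in\Delta^{k-1}$ such that the four biases satisfy*

$$\sum_i\kappa_i\langle m_i,u\rangle=4\tilde\sigma^2b_*\langle\bar a,z\rangle,\qquad \sum_iPm_i=4N_0^\top\bar a+O(\sigma), \tag{4.1}$$

*where $b_*$ and $z$ are evaluated at $N_0$.*

*(c) If $k=2$, $N_0=ne^\top$ and $u=e$, then $N_i=\Phi_i(n)e^\top$, where $\Phi_i-\mathrm{id}=O(\sigma)$ in $C^2$ on compact sets of regular $n$. The noise $W_i$ depends continuously on $n$.*

The construction is in Appendix A.

*Proof of Theorem 4.1.* The upper bound follows from Corollary 3.2(b), since $b_*$ is a locally Lipschitz function of $NN^\top$ on regular Jacobians.

For the lower bound, replace a given rule $a$ by

$$a^\circ(J)=\int a(JV)\,dV, \tag{4.2}$$

where $V$ is Haar distributed on the orthogonal group. Matrices with the same Gram matrix differ by an orthogonal right factor, so $a^\circ$ is a Gram rule. Its bias on $(N,W)$ is the average of $Vm_V$, where $m_V$ is the bias of $a$ on $(NV,WV)$. The class of instances is invariant under these rotations. Hence the worst case of $a^\circ$ is no larger than that of $a$, and it suffices to treat Gram rules.

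Apply Lemma 4.2. If some $\|Pm_i\|$ exceeds $\sigma$, we are done. Otherwise the second identity in (4.1) gives $N_0^\top\bar a=O(\sigma)$. Then $\bar a=\alpha+O(\sigma)$ and $\langle\bar a,z\rangle=1+O(\sigma)$. The first identity now gives an index $i$ with

$$\|Pm_i\|\ge|\langle m_i,u\rangle|\ge\sigma^2b_*(N_0)-O(\sigma^3).\qquad\blacksquare$$

## 5. The Cost of the Bias in Sampling Time.

We use the objectives

$$g_1(x)=\tfrac12\|x+Le\|^2,\qquad g_2(x)=\tfrac12\|x-Le\|^2,\qquad \|e\|=1,\quad L\in[1,2]. \tag{5.1}$$

Their Pareto set is the segment $\mathcal P=[-Le,Le]$. Their multigradient is the gradient of $\frac12\operatorname{dist}(x,\mathcal P)^2$, so the scalar potential of [7] is smooth and coercive here.

### 5.1. The Optimal Exponent for Ideal Tangential Dynamics.

To compare all rules, we consider an idealized model with exact covariance and infinitesimal steps. The iterate $S_te$ is held on the line through $\mathcal P$, and the exploration noise acts exactly along that line:

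$$dS_t=-\mu(S_t)\,dt+\sqrt{2\beta}\,dB_t,\qquad \mu(s)=\langle m(se),e\rangle. \tag{5.2}$$

Here $m(se)$ is the mean direction of the rule at $se$. The oracle is given by a *noise field*, meaning a Borel family of laws in $\mathcal W_\sigma$ indexed by $s$.

The function $\mu(s)-s$ is bounded and Borel, so (5.2) has a unique weak solution. Let $U$ be a primitive of $\mu$. The mean time to go from $s_0$ to $s_1>s_0$ is [9, Section 5.5]

$$T_\beta(s_0,s_1)=\frac1\beta\int_{s_0}^{s_1}\!\int_{-\infty}^{r}e^{(U(r)-U(r'))/\beta}\,dr'\,dr. \tag{5.3}$$

The reflected formula holds for $s_1<s_0$.

**Theorem 5.1.** *Let $k=2$, $d\ge3$ and $\rho\in(0,1)$, and set $B_*=\frac12\sigma^2\sqrt{\det\Sigma}$. There is $c=c(\Sigma,\rho)>0$ such that the following hold for $0<\sigma\le c$ and $0<\beta\le c\sigma^2$.*

*(a) For every rule there are a problem (5.1), a noise field, and $s_0,s_1\in[-\rho L,\rho L]$ with*

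$$T_\beta(s_0,s_1)\ge c\beta\,e^{\rho^2B_*/\beta}.$$

*(b) For the quotient rule and all such choices,*

$$T_\beta(s_0,s_1)\le(c\beta)^{-1}e^{B_*/\beta}.$$

The exponents match as $\rho\to1$. Theorem 4.1 alone does not give (a), because the bias of a measurable rule could change sign rapidly along $\mathcal P$ and cancel. The next lemma shows that this cannot happen on all problems at once.

**Lemma 5.2 (Barrier).** *For all small $\sigma$ and every rule, there are a problem (5.1), a noise field, and $s_0,s_1\in[-\rho L,\rho L]$ with $U(s_1)-U(s_0)\ge\rho^2B_*$.*

The proof is in Appendix B.

*Proof of Theorem 5.1.* By reflection we may assume $s_0<s_1$.

(a) Take the instance from Lemma 5.2. On $[-L,L]$ we have $|\mu|\le5$ for small $\sigma$, so $s_1-s_0\ge\rho^2B_*/5\ge2\beta$. Restricting (5.3) to $r\in[s_1-\beta,s_1]$ and $r'\in[s_0,s_0+\beta]$ gives $T_\beta\ge\beta e^{-10}e^{\rho^2B_*/\beta}$.

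(b) Convexity of the weights gives $\mu(s)\le s-s_-$ for all $s$, where $s_-=-L-C\sigma$ and $C$ is a constant. We claim that

$$\mu(s)\le\frac{B_*}{2L}+O(\sigma^3)\qquad\text{for }s\in[s_-,\rho L]. \tag{5.4}$$

Let $\tilde a$ minimize the quotient on the longer segment $\{a_1+a_2=1,\ |a_2|\le1\}$, with $\tilde a=a$ if that minimum is attained in the simplex. Then $a_2\ge\tilde a_2$. The rows of $J$ satisfy $\langle J_2-J_1,e\rangle<0$, so $\langle J^\top a,e\rangle\le\langle J^\top\tilde a,e\rangle$.

The kernel vector $\alpha=(L-s,L+s)/(2L)$ lies uniformly inside the longer segment. Hence (3.3) and the computation in Corollary 3.2(b) apply to $\tilde a$. By (2.4), $\sigma^2b_*=B_*/(2L)$, which proves (5.4).

The interval in (5.4) has length $(1+\rho)L+C\sigma$. For small $\sigma$, $r\in[s_0,s_1]$ and $r'\le r$, it follows that

$$U(r)-U(r')\le B_*-\tfrac12(s_--r')_+^2 .$$

Substituting into (5.3) proves (b). ∎

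### 5.2. STPD Needs Exponentially Many Steps.

We now turn to Algorithm 5.1 of [7]. Starting from $\widehat J_0=0$ and $\widehat\Sigma_0=I$, it computes for $t\ge1$

$$
\begin{aligned}
\widehat J_t&=\gamma_t\widehat J_{t-1}+(1-\gamma_t)J_t,\\
\widehat\Sigma_t&=\gamma_t\widehat\Sigma_{t-1}+(1-\gamma_t)(J_t-\widehat J_t)(J_t-\widehat J_t)^\top,\\
a_t&\in\operatorname{argmin}_{a\in\Delta^{k-1}}a^\top(J_tJ_t^\top-\widehat\Sigma_t)a,\\
x_{t+1}&=x_t-\varepsilon_tJ_t^\top a_t+\sqrt{2\varepsilon_t\beta_t}\,\Pi_tZ_t .
\end{aligned} \tag{5.5}
$$

The sequences $\varepsilon_t>0$ and $\gamma_t$ are deterministic and nonincreasing, with $0<\gamma_\infty\le\gamma_1<1$. The $Z_t$ are fresh standard Gaussian vectors. We allow any temperatures $\beta_t\le\beta$ and any orthogonal projections $\Pi_t$ chosen before $Z_t$ is drawn. This includes the projection used in [7].

Take (5.1) with $L=1$, and let the random objectives be

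$$f_1(x,\eta)=g_1(x)+\sigma\eta\langle e,x\rangle,\qquad f_2(x,\eta)=g_2(x), \tag{5.6}$$

with an independent fair sign $\eta_t$ at each step. This covariance is singular, and the argument below does not use the earlier sections.

Whenever $s=\langle x,e\rangle$ lies in $[-1+\sigma,1]$, uncorrected SMGDA gives the first objective the weight $(1-s)/(2+\sigma\eta)$. Its direction then equals the true multigradient for both values of $\eta$. In this region there is no bias to correct.

**Theorem 5.3.** *Let $0<\sigma\le1/8$ and $\varepsilon_1\le10^{-6}(1-\gamma_1)^2\gamma_\infty^2\sigma^2$. Run (5.5) on (5.6) from $x_1=-e$, in any dimension. For every $T$,*

$$\mathbb P\big(\langle x_t,e\rangle\ge0\text{ for some }t\le T\big)\le3T\exp\Big(-\frac{\gamma_\infty^2\sigma^2}{9(\beta+\varepsilon_1)}\Big).$$

For the proof, write

$$s_t=\langle x_t,e\rangle,\qquad v_t=\langle J_t^\top a_t,e\rangle,\qquad \xi_t=\sqrt{2\varepsilon_t\beta_t}\langle\Pi_tZ_t,e\rangle,$$

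so that $s_{t+1}=s_t-\varepsilon_tv_t+\xi_t$. Let $A$ be the smoothing operator $(Ay)_t=\gamma_t(Ay)_{t-1}+(1-\gamma_t)y_t$, with $(Ay)_0=0$. Set

$$r=\sigma(\eta-A\eta),\qquad q=A(r^2),\qquad b=\gamma_\infty^2\sigma^2,\qquad D=\frac{(1-\gamma_1)b}{270}.$$

Note that $|r_t|\le1/4$ and $0\le q_t\le1/16$.

**Lemma 5.4 (Induced Drift).** *Under the assumptions of Theorem 5.3, suppose that $|\xi_t|\le D$ for all $t\le T$. Then for all $t\le T$ we have $|s_{t+1}-s_t|\le3D$, and*

$$s_t\in[-\tfrac34,0]\quad\Longrightarrow\quad v_t\ge\frac{q_t}{5}-\frac b{30}-8t\gamma_1^t .$$

The proof is in Appendix C.

*Proof of Theorem 5.3.* Each $\xi_t$ is conditionally Gaussian with variance at most $2\varepsilon_t\beta$, and $\varepsilon_1\le D^2/(4b)$. The hypothesis of Lemma 5.4 therefore fails with probability at most $2Te^{-b/\beta}$.

Suppose that it holds, and that $t_1\le T$ is the first time with $s_{t_1}\ge0$. Let $t_0-1$ be the last earlier time with $s<-3/4$. Then $s_{t_1}-s_{t_0}\ge3/4-3D$, and the drift bound applies for $t_0\le t<t_1$.

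The recursion for $q$ gives

$$\varepsilon_t(q_t-r_t^2)=\frac{\varepsilon_t\gamma_t}{1-\gamma_t}(q_{t-1}-q_t).$$

The coefficient is nonincreasing. By Abel summation, the sum of these terms over any interval has absolute value at most $\varepsilon_1/(1-\gamma_1)$. With $X_t=\xi_t-\varepsilon_t(r_t^2/5-b/30)$, we obtain

$$\sum_{t=t_0}^{t_1-1}X_t\ge\frac34-3D-\frac{9\varepsilon_1}{(1-\gamma_1)^2}\ge\frac23. \tag{5.7}$$

Let $\mathcal F_{t-1}$ be the history before $\eta_t$ is drawn. Since $r_t=\sigma\gamma_t(\eta_t-(A\eta)_{t-1})$, we have $\mathbb E[r_t^2\mid\mathcal F_{t-1}]\ge b$. Integrating over $Z_t$ and then applying Hoeffding's lemma to $r_t^2$ gives, for $\lambda>0$,

$$\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\le\exp\big(\lambda^2\varepsilon_t(\beta+\varepsilon_1)-\lambda\varepsilon_tb/6\big).$$

Choose $\lambda=b/(6(\beta+\varepsilon_1))$, so that the right side is $1$. For each fixed $t_0$, the maximal inequality for nonnegative supermartingales bounds the probability that (5.7) holds for some $t_1$ by $e^{-2\lambda/3}$. A union bound over $t_0\le T$ finishes the proof. ∎

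### 5.3. Discussion.

Raising the temperature shortens the wait at the expense of accuracy. In (5.6), the component $y_t$ of $x_t$ orthogonal to $e$ contracts by $1-\varepsilon$ at each step before the noise is added. With constant parameters and projections of rank at least $d-1$, as in [7], this gives $\liminf_t\mathbb E\|y_t\|^2\ge(d-2)\beta$. For $d\ge3$, a mean square distance $\theta^2$ from $\mathcal P$ thus requires $\beta\le\theta^2/(d-2)$. If also $\varepsilon\le\beta$, then under the assumptions of Theorem 5.3, reaching the midpoint with probability $1/2$ takes at least

$$\tfrac16\exp\Big(\frac{(d-2)\gamma^2\sigma^2}{18\,\theta^2}\Big)$$

steps. The finite time in [7, Theorem 5.2] cannot be made polynomial in $1/\theta$ in this regime.

Theorems 4.1 and 5.1 concern rules that see one Jacobian and the $k\times k$ covariance. More information can help. By (3.1), subtracting $\Sigma_\perp$ leaves a tangential bias of only $O(\sigma^3)$. Methods that compute their weights from past or independent gradients [2, 3, 13] also lie outside this class. So does the running estimate in (5.5), which is why Theorem 5.3 has its own proof.

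We have not determined the minimax constant for $d<2k-1$. The upper bounds concern the tangential part of the bias only, and the matching exponents are proved only for the model (5.2).

## 6. Conclusion.

The $k\times k$ gradient covariance does not contain enough information to debias a single-sample multigradient with convex weights. At regular points, for small noise and $d\ge2k-1$, the unavoidable worst-case tangential bias is $\sigma^2b_*$ to leading order. Division by the covariance attains this value, while subtraction has the same worst case as SMGDA. On two quadratics the remaining bias makes the worst-case crossing time of ideal tangential dynamics exponential in the inverse temperature. In STPD, the correction can create such a barrier where SMGDA has none.

## Appendix A. Proof of Lemma 4.2.

Choose an orthonormal basis of $\mathbb R^d$ whose first $k-1$ vectors span the row space of $N_0$, the last of them being $u$. Then $N_0=[\,H\mid n\mid0\,]$, where $H$ has $k-2$ columns and $n=N_0u$. For vectors $x,y$, write $x\circ y=xy^\top+yx^\top$. Define

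$$p=\frac{\Sigma\alpha}{\sqrt{\alpha^\top\Sigma\alpha}},\qquad p'=\frac n{\ell(N_0)},\qquad h_\pm=\frac{\tilde\sigma(p\mp p')}{\sqrt2},\qquad \zeta=\tilde\sigma^2b_*z=\frac{\tilde\sigma^2p}{2\ell(N_0)}.$$

Since $\alpha^\top n=0$, the vectors $\Sigma^{-1/2}p$ and $\Sigma^{-1/2}p'$ are orthonormal. Hence $h_\pm h_\pm^\top\preceq\tilde\sigma^2\Sigma$. Direct expansion gives

$$h_-h_-^\top-h_+h_+^\top=\tilde\sigma^2\,p\circ p'=2\,\zeta\circ n. \tag{A.1}$$

For a pair of signs $\eta=(\eta_+,\eta_-)$, set

$$j^\pm_\eta=n\pm\zeta+\eta_+h_++\eta_-h_-,\qquad Y^\pm_\eta=\big(\sigma^2\Sigma-h_\mp h_\mp^\top\mp2\eta_\mp\,\zeta\circ h_\mp\big)^{1/2}.$$

The matrix under the root is at least $C_0\sigma^3\Sigma-O(\sigma^3)I$, with an implied constant independent of $C_0$. It is positive definite if $C_0$ is large. With a further sign $\omega$, define

$$J^\pm_{\eta,\omega}=[\,H\mid j^\pm_\eta\mid\omega Y^\pm_\eta\mid0\,].$$

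This uses $2k-1\le d$ columns before the zero block.

An instance is specified by $\kappa\in\{+,-\}$ and a value of $\eta_\kappa$. Its oracle returns $J^\kappa_{\eta,\omega}$, where $\eta_{-\kappa}$ and $\omega$ are independent fair signs. This gives four instances.

*Part (a).* The mean and noise of an instance are

$$N=[\,H\mid n\pm\zeta+\eta_\pm h_\pm\mid0\,],\qquad W=[\,0\mid\eta_\mp h_\mp\mid\omega Y_\eta^\pm\mid0\,].$$

Thus $WW^\top=\sigma^2\Sigma\mp2\eta_\mp\zeta\circ h_\mp$. Its mean is exactly $\sigma^2\Sigma$, and $\|\Sigma^{-1/2}W\|_F^2=k\sigma^2+O(\sigma^3)$. Hence $W\in\mathcal W_\sigma$. The $k-1$ nonzero columns of $N$ are within $O(\sigma)$ of those of $N_0$. They are therefore independent, and their left kernel is spanned by a positive vector close to $\alpha$.

*Part (b).* By (A.1),

$$j^+_\eta j_\eta^{+\top}-j^-_\eta j_\eta^{-\top}=2\,\zeta\circ(n+\eta_+h_++\eta_-h_-)=(Y^-_\eta)^2-(Y^+_\eta)^2 .$$

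So the Gram matrix of $J^\kappa_{\eta,\omega}$ depends on neither $\kappa$ nor $\omega$. A Gram rule assigns it weights $a_\eta$. Let $\bar a$ be their average over the four values of $\eta$. Then

$$\sum_i\kappa_i\langle m_i,u\rangle=\frac12\sum_\eta\langle a_\eta,j^+_\eta-j^-_\eta\rangle=4\langle\bar a,\zeta\rangle .$$

This is the first identity in (4.1). The second holds because every sample is $N_0+O(\sigma)$.

*Part (c).* For $k=2$ we have $\Phi_i(n)=n\pm\zeta+\eta_\pm h_\pm$. The quantities $\alpha$ and $\ell=\sqrt{n^\top\Sigma^{-1}n}$ are smooth in $n$, and one constant $C_0$ serves a whole compact set. ∎

## Appendix B. Proof of Lemma 5.2.

For the rule (4.2), the difference $U(s_1)-U(s_0)$ is the average of the same difference for the original rule over rotated problems. It again suffices to treat Gram rules, with $e$ fixed.

The Jacobian of (5.1) at $se$ is $ne^\top$ with $n=(s+L,s-L)$. We identify $n$ with $(s,L)$ and put

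$$\Omega=\{1<L<2,\ |s|<\rho L\}.$$

Apply Lemma 4.2 at every point of a small convex neighborhood of $\overline\Omega$. For small $\sigma$, each $\Phi_i$ is a diffeomorphism whose image contains $\overline\Omega$.

For $n'\in\overline\Omega$, let $\mu_i(n')$ be the component along $e$ of the bias of the $i$th instance built at $\Phi_i^{-1}(n')$. That instance has true Jacobian $n'e^\top$. For fixed $i$ and $L$, these instances define a noise field on $[-\rho L,\rho L]$ with drift $\mu_i(\cdot,L)$. Extend it by any fixed admissible law. Let

$$\mathcal B=\sup_{i,\ L,\ |s_0|,|s_1|\le\rho L}\ \int_{s_0}^{s_1}\mu_i(s,L)\,ds,$$

where both orders of $s_0,s_1$ are allowed. We will show that $\mathcal B>\rho^2B_*$.

Since $\alpha^\top(z-\mathbf 1)=0$, we can write $z=\mathbf 1+\tau(n)\,n$ with $\tau$ smooth. Put $\tilde b=\tilde\sigma^2b_*=(1-C_0\sigma)B_*/(2L)$. The identities (4.1) become

$$\sum_i\kappa_i\mu_i(\Phi_i(n))=4\tilde b\,(1+\tau\langle\bar a,n\rangle),\qquad\sum_i\mu_i(\Phi_i(n))=4\langle\bar a,n\rangle+O(\sigma).$$

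Eliminating $\bar a$ gives

$$\sum_i(\kappa_i-\tilde b\tau)\,\mu_i(\Phi_i(n))=\frac{2B_*}{L}+O(\sigma^3). \tag{B.1}$$

Take a smooth test function $\varphi(s,L)=\varphi_1(s/L)\varphi_2(L)$. Here $\varphi_2\ge0$ has compact support in $(1,2)$ and integral $1$. The function $\varphi_1$ has compact support in $(-\rho,\rho)$, increases from $0$ to $1$ and then decreases to $0$, and satisfies $\int\varphi_1>2\rho^2$. In particular $\iint|\partial_s\varphi|=2$.

Multiply (B.1) by $\varphi$, integrate in $(s,L)$, and change variables by $\Phi_i$ in the $i$th term. This gives

$$\sum_i\iint\psi_i\mu_i=2B_*\int\varphi_1+O(\sigma^3),\qquad \psi_i(\Phi_i(n))=\frac{(\kappa_i-\tilde b\tau)\,\varphi(n)}{|\det D\Phi_i(n)|}.$$

By Lemma 4.2(c), $\psi_i=\kappa_i\varphi+O(\sigma)$ in $C^1$, and $\psi_i$ has compact support in $\Omega$.

For each $L$, a primitive of $\mu_i(\cdot,L)$ has oscillation at most $\mathcal B$, so it can be chosen bounded by $\mathcal B/2$. Integration by parts in $s$ yields

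$$\iint\psi_i\mu_i\le\frac{\mathcal B}2\iint|\partial_s\psi_i|\le\mathcal B\,(1+O(\sigma)).$$

Summing over $i$ gives $\mathcal B\ge\frac12B_*\int\varphi_1-O(\sigma^3)$. This exceeds $\rho^2B_*$ for small $\sigma$. ∎

## Appendix C. Proof of Lemma 5.4.

Write $\gamma=\gamma_1$, $\Gamma_t=\prod_{j\le t}\gamma_j$ and $K_t=2+\sigma\eta_t\in[15/8,17/8]$. Let $p_t$ be the first entry of $a_t$. Then

$$v_t=s_t-1+p_tK_t, \tag{C.1}$$

so $|v_t-s_t|\le9/8$. Since $\varepsilon_t$ is nonincreasing, induction gives $|s_t|\le9/8+D/\varepsilon_t$. Therefore

$$|s_{t+1}-s_t|\le\tfrac94\varepsilon_1+2D\le3D .$$

Next consider the residual $J_t-\widehat J_t$. Its first row minus its second is $(2\Gamma_t+r_t)e$. Let $c_t$ be the component of its second row along $e$. We have $c_1=-2\gamma$ and $c_t=\gamma_t(c_{t-1}+s_t-s_{t-1})$, so

$$|c_t|\le2\gamma^t+\frac{3D}{1-\gamma}.$$

With $\delta=(1,-1)^\top$, the recursion for $\widehat\Sigma_t$ gives

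$$\delta^\top\widehat\Sigma_ta_t=\Gamma_t(2p_t-1)+A[(2\Gamma+r)c]_t+p_t\,A[(2\Gamma+r)^2]_t .$$

We have $|2\Gamma+r|\le3$ and $(2\Gamma+r)^2\ge r^2-\Gamma$. The operator $A$ has nonnegative weights of total mass at most $1$, and it maps the sequence $\gamma^t$ to a sequence bounded by $t\gamma^t$. Hence

$$\delta^\top\widehat\Sigma_ta_t\ge p_tq_t-E_t,\qquad E_t=8t\gamma^t+\frac{9D}{1-\gamma}=8t\gamma^t+\frac b{30}.$$

Now let $s_t\in[-3/4,0]$. If $p_t=1$, then (C.1) gives $v_t\ge1/8\ge q_t/5$.

If $p_t<1$, then $\delta$ is a feasible direction at the minimizer $a_t$. First order optimality, which does not require convexity, gives

$$K_tv_t=\delta^\top J_tJ_t^\top a_t\ge p_tq_t-E_t .$$

In particular $v_t\ge-E_t$, so (C.1) gives $p_t\ge(1-E_t)/K_t$. Substituting this back,

$$v_t\ge\frac{q_t}{K_t^2}-E_t\Big(\frac{q_t}{K_t^2}+\frac1{K_t}\Big)\ge\frac{q_t}5-E_t.\qquad\blacksquare$$
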